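\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\tilde A}
\newcommand{\tY}{\tilde Y}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{|#1|_{\star}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\csgn}{csgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Alternating minimization for dictionary learning:\\ Convergence at the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

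\begin{document}
\maketitle

\begin{abstract}
We prove that an alternating minimization algorithm recovers an overcomplete
dictionary $A^*\in\R^{d\times r}$ exactly from a single set of $(1+\eps)r$
samples with random $s$-sparse coefficients, provided $s\gtrsim\log^4 r$. A
parameter count shows that $(1-1/d)r$ samples are necessary. The guarantee holds
for every $\mu/\sqrt d$-incoherent dictionary, with no condition on its operator
norm or its entries, up to sparsity of order $\min(d/\mu^2,r)/\log r$. This
sparsity is optimal up to the logarithm. Each column of the initial estimate only
has to be more correlated with its own atom than with any other, by a fixed
margin. For sparsity somewhat below $\min(\sqrt d/\mu,\sqrt r)$, the same number
of samples suffices with no initial estimate. The convergence is linear, and a
variant converges quadratically.
\end{abstract}

\section{Introduction}
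Dictionary learning, or sparse coding, starts from independent observations
\begin{align}
y^k=A^*x^{k*}\in\R^d,\qquad k=1,\ldots,n,
\end{align}
where the dictionary $A^*\in\R^{d\times r}$ and the $s$-sparse codes $x^{k*}$ are
both unknown. The task is to find the columns of $A^*$, called atoms. The case of
most interest is the overcomplete one, $r\ge d$. The usual method fits the codes
and the dictionary in turn, and a guarantee for it must say how many samples are
needed, how large $s$ can be, and how accurate the starting point has to be.

For the number of samples there is a simple obstruction. The data consist of $dn$
numbers, while $r$ unit vectors have $(d-1)r$ degrees of freedom, so exact
recovery requires about $r$ samples. We show that alternating minimization
attains this counting bound, including its leading constant.

\subsection{Related Work}
Our starting point is the theorem of Chatterji and Bartlett \cite{CB}. For
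$\mu/\sqrt d$-incoherent dictionaries with entries of size $O(1/s)$ and a
separation condition, it asserts linear convergence in the entrywise norm when
$s=O(\sqrt d/\mu)$. It does not restrict the operator norm of $A^*$. An iteration
at error level $R$ uses of order $r\log(dr/\delta)/(sR^2)$ fresh samples. The
authors ask whether one can go beyond sparsity $\sqrt d$, and what the optimal
sample complexity is.

Agarwal et al.\ \cite{AAJN} obtain exact recovery for $s=O(d^{1/6})$ from
$O(r^2)$ samples and column error $O(1/s^2)$. Arora et al.\ \cite{AGMM} and
Rambhatla et al.\ \cite{RLH} allow $s=O(\sqrt d/(\mu\log d))$ and column error
$O(1/\log d)$. They impose operator norm conditions and draw fresh samples in
every iteration. Beyond $\sqrt d$, the closest results are those of Schnass
\cite{Sch} and Ruetz and Schnass \cite{RS}. The latter assume coherence
$O(1/\log r)$ and $(s/r)\|A^*\|^2=O(1/\log r)$. Their start must be within
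$O(1/\log r)$ of $A^*$, or have a cross-Gram matrix with $A^*$ whose diagonal
dominates by a logarithmic factor. Their iterates reach a small neighborhood of
$A^*$, with a sample size that grows with the accuracy.

Other methods need no initial estimate. Arora, Ge and Moitra \cite{AGM} treat
$s\lesssim\min(\sqrt d/(\mu\log d),r^{1/2-\eta})$, with sample bounds of order at
least $rs^2\log r$. Novikov and White \cite{NW} reach almost linear sparsity for
nearly tight dictionaries with the restricted isometry property, using up to
about $d^4$ samples. Sum-of-squares methods give constant accuracy at linear
sparsity \cite{MSS}. For square dictionaries, $O(r\log r)$ samples suffice when
$s=O(\sqrt r)$ \cite{SWW,Ada,BN}, and polynomially many suffice at linear
sparsity \cite{SQW}. Christie et al.\ \cite{IAR} prove convergence from a random
start for orthonormal atoms when the data contain every possible support.

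The counting bound appears in the statistical physics literature \cite{SK,KMZ}.
Non-rigorous calculations there predict that Bayes-optimal inference attains it
for random dictionaries. We know of no earlier efficient algorithm that has been
proved to attain it.

\subsection{Contributions}
Theorem~\ref{thm:main} improves on \cite{CB}, and on the later work above, in
three ways.
\begin{enumerate}
\item \emph{Samples.} One set of $(1+\eps)r$ samples gives convergence to $A^*$
itself. None of the guarantees above gives exact recovery from $O(r)$ samples.
\item \emph{Sparsity.} Incoherence alone allows $s$ of order
$\min(d/\mu^2,r)/\log r$. The scale $\sqrt d/\mu$ limits the recovery of
worst-case codes, but it does not limit dictionary learning with random supports.
Our sparsity condition also contains the operator norm condition of \cite{RS}.
\item \emph{Initial estimate.} Each column may lie anywhere in the Voronoi cell of
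its atom, at a fixed margin from the boundary. No operator norm bound on the
initial error is needed.
\end{enumerate}
Theorem~\ref{thm:cold} removes the initial estimate at square-root sparsity, with
the same sample size. The key step in the proofs is Lemma~\ref{lem:inj}. It shows
that the linearization of $(A,X)\mapsto AX$ is injective modulo scaling, with a
dimension-free constant, as soon as there are $(1+\eps)r$ samples.

We borrow several ideas. The first two rounds threshold and average, as in
\cite{Sch,NW}. Whitening is a standard preprocessing step \cite{SQW}, and we use a
regularized form of it. We measure progress by the correlation of the gradient
with the error, as in \cite{AGMM}. The start in Theorem~\ref{thm:cold} uses the
common-neighbor test of \cite{AGM}.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:main} gives the
assumptions and results, and Section~\ref{sec:proof} proves convergence. The
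appendices contain the probabilistic estimates, the analysis of the first rounds,
and the lower bounds.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. A matrix
$H$ has columns $H_j$, rows $H_{i\cdot}$ and submatrices $H_{SS'}$, which we pad
with zeros when convenient. Given a failure probability $\delta\in(0,1)$, put
\[
p=s/r,\qquad D=np,\qquad L=\log(n/\delta),\qquad
\Sigma=pA^*A^{*\top},\qquad \theta=\max_i A_i^{*\top}\Sigma A^*_i .
\]
Thus $D$ is the expected number of samples that use a given atom.

\section{Algorithm}\label{sec:alg}
\begin{algorithm}[t]
\caption{Preconditioned Alternating Minimization}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Samples $y^1,\ldots,y^n$, estimate $A^{(0)}$, parameters
$s,m,M,\eps,\kappa,\delta,T$.}
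Split the samples into matrices $Y_{[0]},Y_{[1]},Y_{[2]}$ with
$n'=\lfloor\eps n/15\rfloor$ columns each and $Y_{[3]}$ with $N=n-3n'$ columns\;
$\hS=Y_{[0]}Y_{[0]}^\top/n'$,\quad $W=(I+\hS/\sqrt\kappa)^{-1}$,\quad
$W'=(I+L\hS/\sqrt\kappa)^{-1}$,\quad $\tY_{[j]}=W^{1/2}Y_{[j]}$\;
$F'=\phi(A^{(0)\top}W'Y_{[1]})$,\quad $B'=\tY_{[1]}F'^\top/(n'p)$\;
$F''=\csgn\mathcal T(B'^\top\tY_{[2]})$,\quad $B^{(0)}=\tY_{[2]}F''^\top/(n'p)$\;
$X^{(0)}=\mathcal T(B^{(0)\top}\tY_{[3]})$, and $\mathcal X$ as in \eqref{eq:X}\;
\For{$t=1,\ldots,T$}{
$X^{(t)}\in\arg\min_{X\in\mathcal X}\|B^{(t-1)}X-\tY_{[3]}\|_F$\;
$B^{(t)}=B^{(t-1)}-(B^{(t-1)}X^{(t)}-\tY_{[3]})X^{(t)\top}/(2\|X^{(t)}\|^2)$\;}
\Output{$A^{(T)}$, the matrix $W^{-1/2}B^{(T)}$ with its nonzero columns normalized.}
\end{algorithm}

Algorithm~\ref{alg} uses one small batch to damp the directions in which the data
have large variance. It uses two more for two rounds of coding and averaging. All
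later iterations reuse the remaining samples. The parameters are as follows.
\begin{enumerate}
\item The numbers $0<m\le1\le M$ bound the magnitudes of the nonzero coefficients.
\item The number $\eps\in(0,1)$ is both the excess in the sample size and the
margin of $A^{(0)}$.
\item The number $\kappa>0$ is small in terms of $\eps,m,M$.
\end{enumerate}

\subsection{Sparse Estimator}\label{sec:est}
Let $\tau=\eps m/4$, and let $q$ be the least positive integer with
$(12M/\tau)^2(1-\eps/6)^q\le m^2/(20M^2)$. The first round applies, entrywise, the
bounded Lipschitz function
\[
\phi(z)=\sgn(z)\min\{(|z|-\tau)_+,3M\}^q .
\]
The power $q$ amplifies the margin of the initial estimate.

The map $\mathcal T$ keeps the entries of each row $z$ whose magnitude exceeds
$m\|z\|_\infty/(2M)$, and sets the others to zero. If $w>0$ and $x\ne0$ has
entries in $\{0\}\cup\pm[m,M]$, then
\begin{align}\label{eq:thr}
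\|z-wx\|_\infty\le wm^2/(10M)\quad\Longrightarrow\quad\sgn\mathcal T(z)=\sgn x,
\end{align}
because the threshold then lies between $0.45wm^2/M$ and $0.55wm$. The map $\csgn$
takes signs and then, in each row, subtracts from the nonzero entries their
average.

The later code updates are least squares problems over the compact convex set
\begin{align}\label{eq:X}
\mathcal X=\Big\{X:\ \supp X\subseteq\supp X^{(0)},\ \
\|X-X^{(0)}\|\le\kappa^{1/4}\sqrt D,\ \
\ip{X_{i\cdot}-X^{(0)}_{i\cdot}}{X^{(0)}_{i\cdot}}=0\ \ \forall i\Big\}.
\end{align}
The linear constraints fix the scale of each atom. Each update is a semidefinite
program of polynomial size.

\subsubsection*{Starting without an estimate}
For Theorem~\ref{thm:cold} we change only the construction of $F'$. Let
$\ell=2+\lceil\log r/\log(r/s^2)\rceil$. For each tuple
$\mathbf k=(k_1,\ldots,k_\ell)$ of distinct samples in batch $1$, define a row
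indexed by that batch:
\[
f_{\mathbf k}(k)=\sgn\ip{y^{k_1}}{y^k}\prod_{a=1}^{\ell}
\mathbb I\big(|\ip{y^{k_a}}{y^k}|>m^2/2\big).
\]
Keep the rows whose support has between $0.9n'p$ and $1.1n'p$ elements. Among
these, let $F'$ be a maximal family whose supports pairwise share fewer than
$n'p/2$ elements. This takes time $dn^{\ell+O(1)}$, which is polynomial when
$s\le r^{1/2-\eta}$ for a fixed $\eta>0$.

\subsection{Gradient Update for the Dictionary}
The update of $B$ is a gradient step on $\frac12\|BX^{(t)}-\tY_{[3]}\|_F^2$. The
iterates depend on the samples that they reuse. Our analysis is therefore uniform
over all $B\in\R^{d\times r}$ and all $X\in\mathcal X$.

\section{Main Results and Assumptions}\label{sec:main}
\subsection{Assumptions}\label{sec:ass}
\subsubsection*{Assumptions on $A^*$}
\begin{enumerate}[({A}1)]
\item \textbf{Normalized columns:} $\|A_i^*\|=1$ for all $i$.
\item \textbf{Incoherence:} $|\ip{A^*_i}{A^*_j}|\le\mu/\sqrt d\le\kappa/L^2$ for
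all $i\ne j$.
\end{enumerate}

\subsubsection*{Assumption on the initial estimate}
\begin{enumerate}[({B}1)]
\item \textbf{Margin:} $A^{(0)}=U+V$, where $U$ is deterministic and
\[
\|U_i\|\le2,\qquad
\ip{U_i}{A^*_i}\ge\max_{j\ne i}|\ip{U_i}{A_j^*}|+\eps\qquad\forall i.
\]
The matrix $V$, which may be zero, is independent of the samples. Its entries are
independent, centered, and bounded in magnitude by $R_0=\kappa/\sqrt{L(s+L^2)}$.
\end{enumerate}
For small $\kappa$, the condition on $U$ holds whenever
$\|U_i-A_i^*\|\le1/\sqrt2-\eps$ for all $i$. Indeed, $h=\|A_i^*\pm A_j^*\|$ is
close to $\sqrt2$, and
$\ip{U_i}{A_i^*\pm A_j^*}\ge h^2/2-(1/\sqrt2-\eps)h\ge\eps$. The radius $1/\sqrt2$
is the largest that can determine the labels of the atoms, since it is the
distance from two orthogonal atoms to their midpoint. In entrywise terms, (B1)
allows every start within $(1/\sqrt2-\eps)/\sqrt d$ of $A^*$, and a uniformly
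random start within $R_0$.

\subsubsection*{Assumptions on $x^*$}
\begin{enumerate}[({C}1)]
\item \textbf{Support:} The codes are i.i.d., and the support $S_k$ of $x^{k*}$ is
a uniformly random $s$-element subset of $\{1,\ldots,r\}$.
\item \textbf{Coefficients:} Given the support, the nonzero entries are
independent copies of a variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and
$m\le|\xi|\le M$. Its law need not be symmetric or known.
\item \textbf{Sparsity level:} $\theta\le\kappa/L$.
\end{enumerate}
Since $\theta=p\max_i\sum_j\ip{A_i^*}{A_j^*}^2$, we have
$p\le\theta\le\min\{p+s\mu^2/d,\ p\|A^*\|^2\}$. Hence (C3) follows from either one
of the conditions
\[
s\le\frac{\kappa}{2L}\min\Big(\frac d{\mu^2},\,r\Big),\qquad\qquad
s\le\frac{\kappa r}{L\|A^*\|^2}.
\]

\subsection{Main Results}
\begin{theorem}\label{thm:main}
There are $\kappa_0,c>0$, depending only on $\eps,m,M$, with the following
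property. Suppose that the assumptions of Section~\ref{sec:ass} hold with
$\kappa\le\kappa_0$, and that
\begin{align}\label{eq:n}
n\ge\max\Big\{(1+\eps)r,\ \frac{rL^4}{\kappa s}\Big\}.
\end{align}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\|A^{(T)}-A^*\|_\infty\le\|A^{(T)}-A^*\|_F\le r(1-c)^T
\qquad\text{for all }T\ge1 .
\]
In particular, $\lceil(1+\eps)r\rceil$ samples suffice when $s\ge L^4/\kappa$.
\end{theorem}

\begin{theorem}\label{thm:cold}
In Theorem~\ref{thm:main}, replace (B1) by the condition
$s\le\kappa\min\{\sqrt d/(\mu L),\ \sqrt r/L^3\}$, and construct $F'$ without an
initial estimate as in Section~\ref{sec:est}. Then the same conclusion holds, up
to a signed permutation of the columns.
\end{theorem}

The limit of the iterates is an exact estimator of $A^*$. The next result shows
that no exact estimator can do much better in sample size or in sparsity. Its
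first part is a rigorous form of the parameter count.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[(i)]
\item Let $n<(1-1/d)r$. Draw $A^*$, independently of the codes, from any density
on the product of $r$ unit spheres, however concentrated. Then every estimator
equals $A^*$ with probability zero, even if it is given the codes.
\item Let $4\le\mu\le\sqrt d$, and let $\xi$ have a density. There are
$s<16d/\mu^2$ and $r=s^2/2$ for which the following holds. For every $n$ there are
two arbitrarily close $\mu/\sqrt d$-incoherent dictionaries such that no estimator
is exact with probability above $2/3$ for both.
\end{enumerate}
\end{proposition}

Some features of the earlier results are not retained. We treat $m$ and $M$ as
constants and use the full uniformity of the supports, whereas \cite{CB} permits
small $m$ and specifies only first and second order inclusion probabilities. The
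results of \cite{RS} allow nonuniform supports, coherence $O(1/\log r)$, and some
starts with vanishing margin. Finally, our worst-case entrywise radius is of order
$1/\sqrt d$, while \cite{CB} states a radius of order $1/s$. That is larger when
$s\ll\sqrt d$, but Remark~\ref{rem:CB} gives a counterexample to the statement of
\cite{CB} in this regime. We use no result of that paper.

\section{Proof of Convergence}\label{sec:proof}
Constants $c,C$, and those hidden by $\lesssim$, may depend on $\eps,m,M$ but not
on $\kappa$. We write $o(1)$ for a quantity that tends to zero with $\kappa$,
uniformly in the dimensions. A statement holds \emph{with high probability}
(w.h.p.) if for each $K\ge1$ it holds with probability at least $1-e^{-KL}$. Here
its constants, and the required smallness of $\kappa$, may also depend on $K$.
Since $r\le n\le e^L$, this notion is preserved by union bounds over $n^{O(1)}$
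events. At the end we take $K=1$. We repeatedly use
\[
s\le D,\qquad L^4\le\kappa D,\qquad
e^{-L}\le \tfrac1r\le p\le\theta\le\tfrac\kappa L,\qquad
n'p\gtrsim D,\qquad Np\ge(1+\tfrac\eps2)s .
\]
In particular, $r$ and $L$ are large when $\kappa$ is small.

Put $\tA=W^{1/2}A^*$ and $\bar m=\E|\xi|\in[m,1]$. Let $X^*_{[j]}$ be the code
matrix of batch $j$. For the last batch write $X^*=X^*_{[3]}$, $\tY=\tA X^*$ and
$\Omega=\supp X^*$. We need two lemmas, proved in Appendices~\ref{app:est}
and~\ref{app:inj} respectively.

\begin{lemma}\label{lem:init}
W.h.p., $\supp X^{(0)}=\Omega$,
$\ \|X^{(0)}-\bar mX^*\|\lesssim\sqrt{\kappa D}$, and
$\|B^{(0)}\|_F\lesssim\sqrt r$.
\end{lemma}

\begin{lemma}\label{lem:inj}
W.h.p.,
\[
\|EX^*+\tA\Delta\|_F\gtrsim\sqrt D\,\|E\|_F+\|\Delta\|_F
\]
simultaneously for all $E\in\R^{d\times r}$ and all $\Delta$ supported on $\Omega$
that satisfy
$|\ip{\Delta_{i\cdot}}{X^*_{i\cdot}}|\le\frac12\|\Delta_{i\cdot}\|\|X^*_{i\cdot}\|$
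for every $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of these two lemmas. By Appendix~\ref{app:finite} we may
also assume that $\|X^*\|\lesssim\sqrt D$, that
$\|X^*_{i\cdot}\|\gtrsim\sqrt D$ for all $i$, and that
$\|W^{-1}\|\lesssim\sqrt s$. The rest of the argument is deterministic.

\emph{Step 1: A feasible exact factorization.} Let $\Lambda$ be diagonal with
$\Lambda_{ii}=\|X^{(0)}_{i\cdot}\|^2/\ip{X^*_{i\cdot}}{X^{(0)}_{i\cdot}}$. By
Lemma~\ref{lem:init}, $\Lambda_{ii}=\bar m+O(\sqrt\kappa)$, and the angle between
$X^{(0)}_{i\cdot}$ and $X^*_{i\cdot}$ is $O(\sqrt\kappa)$. Put
$\bar X=\Lambda X^*$ and $\bar B=\tA\Lambda^{-1}$, so that $\bar B\bar X=\tY$. The
matrix $\bar X$ satisfies the linear constraints in \eqref{eq:X}, and
$\|\bar X-X^{(0)}\|\lesssim\sqrt{\kappa D}$. Hence $\bar X\in\mathcal X$.

Take any $B$ and any $X\in\mathcal X$, and set $E=B-\bar B$ and
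$\Delta=X-\bar X$. Each $\Delta_{i\cdot}$ is orthogonal to $X^{(0)}_{i\cdot}$, so
Lemma~\ref{lem:inj} applies to $(E\Lambda,\Lambda^{-1}\Delta)$. For a constant
$\gamma>0$ and small $\kappa$, we obtain
\begin{align}\label{eq:gamma}
\|E\bar X+\bar B\Delta\|_F\ge\gamma\big(\sqrt D\|E\|_F+\|\Delta\|_F\big),\qquad
\|\Delta\|\le2\kappa^{1/4}\sqrt D\le\tfrac\gamma7\sqrt D .
\end{align}
The residual is $R=BX-\tY=E\bar X+\bar B\Delta+E\Delta$. Since
$\|E\Delta\|_F\le\|E\|_F\|\Delta\|$, it follows that
\begin{align}\label{eq:res}
\|R\|_F\ge\tfrac{6\gamma}7\sqrt D\|E\|_F,\qquad\|E\Delta\|_F\le\tfrac16\|R\|_F .
\end{align}

\emph{Step 2: The gradient step contracts.} Now let $B=B^{(t-1)}$ and $X=X^{(t)}$.
As $X$ minimizes the residual over a convex set that contains $\bar X$, we have
$\ip{R}{B\Delta}\le0$. The identity $EX+B\Delta=R+E\Delta$ then gives
\begin{align}\label{eq:corr}
\ip{RX^\top}{E}=\|R\|_F^2+\ip R{E\Delta}-\ip R{B\Delta}\ge\tfrac12\|R\|_F^2 .
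\end{align}
Using \eqref{eq:res}, \eqref{eq:corr} and $\|X\|\lesssim\sqrt D$, we get
\[
\|B^{(t)}-\bar B\|_F^2=\Big\|E-\frac{RX^\top}{2\|X\|^2}\Big\|_F^2
\le\|E\|_F^2-\frac{\|R\|_F^2}{4\|X\|^2}\le(1-c)^2\|E\|_F^2 .
\]

\emph{Step 3: Return to the original coordinates.} We have
$\|B^{(0)}-\bar B\|_F\lesssim\sqrt r$ and $\|W^{-1/2}\|\lesssim s^{1/4}$.
Therefore $\|W^{-1/2}B^{(T)}\Lambda-A^*\|_F\lesssim r^{3/4}(1-c)^T$. Normalizing a
vector at most doubles its distance to a unit vector. Since $r$ is large, the
theorem follows.
\end{proof}

The code update need not be exact. Inequality \eqref{eq:corr} remains true if
$X\in\mathcal X$ has duality gap
$\max_{X'\in\mathcal X}\ip R{B(X-X')}\le\|R\|_F^2/3$.

\begin{remark}[Quadratic convergence]
Replace the body of the loop by a Gauss--Newton step. Given $(B,X)$, let
$(B^+,X^+)$ minimize $\|B^+X+B(X^+-X)-\tY\|_F$ subject to $X^+\in\mathcal X$. The
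matrix inside the norm equals
$E^+\bar X+\bar B\Delta^++E^+\Delta+E\Delta^+-E\Delta$, and at the feasible point
$(\bar B,\bar X)$ it equals $-E\Delta$. With $e=\|E\|_F+\|\Delta\|_F/\sqrt D$,
\eqref{eq:gamma} gives
\[
\gamma\sqrt D\,e^+\le2\|E\Delta\|_F+\|E^+\Delta\|_F+\|E\Delta^+\|_F .
\]
Bounding $\Delta$ and $\Delta^+$ in operator norm yields $e^+\le(3e+e^+)/7$, that
is, $e^+\le e/2$. Bounding them in Frobenius norm then yields
$e^+\le3e^2/\gamma$.
\end{remark}

\section{Conclusion}
Alternating minimization learns every incoherent dictionary from asymptotically
the least possible number of samples, and at nearly the largest possible sparsity.
Several questions remain. For $s\ll\log^4r$, the second term of \eqref{eq:n} should
presumably be of order $(r/s)\log r$, the number of samples needed to see every
atom. We have not treated noise or coefficients close to zero. We also do not know
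whether the operator norm constraint in \eqref{eq:X} is needed by the algorithm,
or only by the proof.

\appendix
\section{Additional details for the proof of convergence}
Appendix~\ref{app:inj} proves Lemma~\ref{lem:inj} from the estimates of
Appendix~\ref{app:finite}. These rest on the known inequalities (T1)--(T4), stated
in Appendix~\ref{app:conc}. Throughout, $G=\tA^\top\tA$ and $H=G-I$. For
$b\in\R^r$ and $Q\in\R^{r\times r}$ define the norms
\[
\sn b=\max\big\{L\|b\|_\infty,\ \sqrt{pL}\,\|b\|\big\},\qquad
\sn Q=\max\big\{p\|Q\|,\ \max_i\sn{Q_{i\cdot}},\ \max_j\sn{Q_j}\big\}.
\]

\subsection{Proof of Lemma~\ref{lem:inj}}\label{app:inj}
Let $\Pi$ be the orthogonal projection of $\R^N$ onto $\ker X^*$. Multiplication
by $\Pi$ eliminates $E$, so
\begin{align}\label{eq:split}
\|EX^*+\tA\Delta\|_F^2\ge\|\tA\Delta\Pi\|_F^2
=\|\Delta\Pi\|_F^2+\tr(\Delta^\top H\Delta\Pi).
\end{align}

\emph{Step 1: The first term.} Let $\Omega_i=\{k:i\in S_k\}$. Delete row $i$ and
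the columns in $\Omega_i$ from $X^*$. The number of nonzero entries in each
remaining row is binomial with mean at least $Np(1-p)$, so w.h.p.\ it is at least
$(1-o(1))Np$. Each column has $s\le Np/(1+\eps/2)$ nonzero entries. Condition on
the supports and apply Lemma~\ref{lem:sv} with $P=I$. W.h.p., all these reduced
matrices, and $X^*$ itself, have full row rank and least singular value
$\gtrsim\sqrt D$.

Let $v=\Delta_{i\cdot}$, and write $v\Pi=v-\alpha X^*_{i\cdot}-w^\top X^*$ with
$w_i=0$. Outside $\Omega_i$ this row equals $-w^\top X^*$, so
$\sqrt D\|w\|\lesssim\|v\Pi\|$. By the angle condition on $v$,
\[
\tfrac12\|v\|\le\|v-\alpha X^*_{i\cdot}\|\le\|v\Pi\|+\|X^*\|\|w\|
\lesssim\|v\Pi\| .
\]
Summing over the rows gives $\|\Delta\Pi\|_F^2\ge c_1\|\Delta\|_F^2$ for a constant
$c_1>0$.

\emph{Step 2: Replacing $\Pi$ by a polynomial.} By Lemmas~\ref{lem:sub}
and~\ref{lem:pre}, w.h.p.
\[
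\eta:=\max_{k,l}\|H_{S_kS_l}\|\lesssim\sqrt\kappa .
\]
Taking $k=l$ shows that $\|\tA\Delta\|_F^2\le2\|\Delta\|_F^2$. Since
$H=\tA^\top\tA-I$, every symmetric $\Phi$ therefore satisfies
\begin{align}\label{eq:crude}
|\tr(\Delta^\top H\Delta\Phi)|\le\|\Phi\|\big(\|\tA\Delta\|_F^2+\|\Delta\|_F^2\big)
\le3\|\Phi\|\|\Delta\|_F^2 .
\end{align}
The nonzero eigenvalues of $\mathcal K=X^{*\top}X^*/D$ lie in an interval
$[c_2,C_2]$ with constant positive endpoints. Hence there is a constant integer
$j_0$ with $\|\Pi-(I-\mathcal K/C_2)^{j_0}\|\le c_1/12$. We claim that w.h.p.
\begin{align}\label{eq:mono}
|\tr(\Delta^\top H\Delta\mathcal K^j)|\lesssim\eta\|\Delta\|_F^2
\qquad\text{for }0\le j\le j_0\text{ and all $\Delta$ supported on }\Omega .
\end{align}

\emph{Step 3: Proof of the claim.} We compare trace moments term by term with
those of a dominating matrix, a device also used in \cite{BvH16}. Condition on
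batch $0$ and on the supports. This fixes all the blocks $H_{S_kS_l}$, and leaves
the nonzero entries of $X^*$ independent. The trace in \eqref{eq:mono} is the
quadratic form of the symmetric $Ns\times Ns$ matrix $\mathcal M$ with blocks
$(\mathcal K^j)_{kl}H_{S_kS_l}$. For $t=2\lceil L\rceil$, with $k_{t+1}=k_1$,
\[
\tr\mathcal M^t=\sum_{k_1,\ldots,k_t}
\Big(\prod_{a=1}^t(\mathcal K^j)_{k_ak_{a+1}}\Big)
\tr\big(H_{S_{k_1}S_{k_2}}\cdots H_{S_{k_t}S_{k_1}}\big).
\]
The last trace is nonrandom and has magnitude at most $s\eta^t$. The product
before it is a polynomial in the entries of $X^*$ with nonnegative coefficients.

Let $\xi'$ equal $3M$ with probability $1/4$, and $-M$ otherwise. Then
$\E\xi'=0$ and $\E(\xi')^a\ge M^a$ for $a\ge2$, so $|\E\xi^a|\le\E(\xi')^a$ for all
integers $a\ge0$. Define $\mathcal K'$ like $\mathcal K$, with independent copies
of $\xi'$ on $\Omega$. Comparing each monomial, and then using the moment bound of
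Lemma~\ref{lem:sv}, we find
\[
\E\|\mathcal M\|^t\le\E\tr\mathcal M^t\le s\eta^t\,\E\tr(\mathcal K')^{jt}
\le sN(C\eta)^t .
\]
As $(sN)^{1/t}\le e$, Markov's inequality proves \eqref{eq:mono}.

\emph{Step 4: Conclusion.} By \eqref{eq:crude} and \eqref{eq:mono}, the last term
of \eqref{eq:split} has magnitude at most
$(c_1/4+C\sqrt\kappa)\|\Delta\|_F^2\le(c_1/2)\|\Delta\|_F^2$. Thus
$\|\Delta\|_F\lesssim\|EX^*+\tA\Delta\|_F$. Finally,
\[
\sqrt D\|E\|_F\lesssim\|EX^*\|_F\le\|EX^*+\tA\Delta\|_F+\sqrt2\|\Delta\|_F,
\]
which completes the proof. \qed

\subsection{Finite Sample Guarantees}\label{app:finite}
The first lemma is a standard estimate for random submatrices; compare
\cite{Tr08}.

\begin{lemma}\label{lem:sub}
Fix $b\in\R^r$ and $Q\in\R^{r\times r}$. Let $x$ be a code with support $S$, and
let $S'$ be an independent support. W.h.p.,
\[
|\ip bx|\lesssim\sn b,\qquad
\|b_S\|^2\lesssim p\|b\|^2+L\|b\|_\infty^2\lesssim\sn b^2/L,\qquad
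\|Q_{SS'}\|+\|Q_{SS}\|\lesssim\sn Q .
\]
\end{lemma}
\begin{proof}
A set that contains each index independently with probability $p$ has size $s$
with probability at least $1/(r+1)$, and it is then uniform. So it suffices to
treat such sets. The bounds for $b$ follow from Bernstein's inequality and (T1).
Two applications of (T1) give
\[
\|Q_{S\cdot}\|^2\lesssim p\|Q\|^2+L\max_i\|Q_{i\cdot}\|^2,\qquad
\|Q_{SS'}\|^2\lesssim p\|Q_{S\cdot}\|^2+L\max_j\|(Q_j)_S\|^2\lesssim\sn Q^2 .
\]
The diagonal of $Q_{SS}$ has norm at most $\sn Q$. Its off-diagonal part is
$4\E_JQ_{S\cap J,S\setminus J}$, where $J$ is a uniformly random subset of the
indices. For fixed $J$, the pair $(S\cap J,S\setminus J)$ has the law of
$(S\cap J,S'\setminus J)$. So $\|Q_{S\cap J,S\setminus J}\|$ is at most $C\sn Q$
w.h.p., and it is always at most $e^L\sn Q$. Its expected excess over $C\sn Q$ is
therefore at most $e^{(1-K)L}\sn Q$. Markov's inequality for the average of this
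excess over $J$ finishes the proof.
\end{proof}

The next lemma follows the approach of \cite{BBvH,BvH} to least singular values.

\begin{lemma}\label{lem:sv}
Let $X$ have at most $n$ rows and columns, and vanish outside a fixed pattern
$\Omega'$. Suppose that $\Omega'$ has at most $2D$ positions in each row and
column, and at least $D_-$ in each row. Let the entries on $\Omega'$ be
independent, centered, of variance one, and bounded by a constant.
\begin{enumerate}[(i)]
\item For $1\le u\lesssim L$ we have $\E\|X\|^u\le(C\sqrt D)^u$. W.h.p.,
$\|X\|\lesssim\sqrt D$.
\item Let $P$ be fixed with orthonormal columns, and put
$\omega=\max_k\sum_{i:(i,k)\in\Omega'}\|P_{i\cdot}\|^2$. W.h.p.,
$\|X^\top Pw\|\ge(\sqrt{D_-}-\sqrt\omega-o(\sqrt D))\|w\|$ for all $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply (T4) to
\[
Z=\begin{pmatrix}aI&P^\top X\\X^\top P&-aI\end{pmatrix}.
\]
The coefficient of $X_{ik}$ is the symmetric dilation of $P^\top e_ie_k^\top$.
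Since $\sum_{i,k}\ip{\Phi}{P^\top e_ie_k^\top}^2=\|\Phi\|_F^2$, the hypothesis of
(T4) holds, and $\sigma^2\le2D$. For (i), take $a=0$ and $P=I$. Then for $u\ge1$
we have $\|X\|\lesssim\sqrt D+D^{1/3}u^{2/3}+u$ with probability at least
$1-4ne^{-u}$. Integrating this tail gives (i), since $L^4\le D$.

For (ii), take $a=\sqrt D$. W.h.p.\ the error in (T4) is
$O(\kappa^{1/6}\sqrt D)$. Realize the semicircular variables as $l_{ik}+l_{ik}^*$,
where the creation operators on Fock space satisfy
$l_e^*l_{e'}=\mathbb I(e=e')\,1$. The lower left block of $Z_{\rm free}$ is then
$\Psi=\Psi_1+\Psi_2$, where
\[
\Psi_1=\sum_{(i,k)\in\Omega'}e_ke_i^\top P\otimes l_{ik},\qquad
\Psi_2=\sum_{(i,k)\in\Omega'}e_ke_i^\top P\otimes l_{ik}^* .
\]
Direct multiplication gives $\Psi_1^*\Psi_1\succeq D_-$ and
$\Psi_2\Psi_2^*\preceq\omega$. We may assume that
$g=\sqrt{D_-}-\sqrt\omega>0$, and then $\Psi^*\Psi\succeq g^2$. For
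$-a<z<\sqrt{a^2+g^2}$, the Schur complement $a-z+\Psi^*\Psi/(a+z)$ is invertible,
so $z$ is not in the spectrum of $Z_{\rm free}$. Each eigenvalue $\nu$ of
$P^\top XX^\top P$ gives an eigenvalue $\sqrt{a^2+\nu}\ge a$ of $Z$. Hence
$\sqrt{a^2+\nu}\ge\sqrt{a^2+g^2}-o(\sqrt D)$, and so $\nu\ge g^2-o(D)$.
\end{proof}

By Bernstein's inequality, w.h.p.\ the number of nonzero entries in each row of
each batch is $1+o(1)$ times its mean. Hence all rows have norm $\gtrsim\sqrt D$,
and $\|X^*_{[j]}\|\lesssim\sqrt D$ by Lemma~\ref{lem:sv}.

\begin{lemma}\label{lem:pre}
Let $W_\lambda=(I+\hS/\lambda)^{-1}$. W.h.p., for all $\lambda\ge\sqrt\kappa/L$ and
every atom $a=A^*_i$,
\begin{align}\label{eq:W}
\|W_\lambda^{1/2}\Sigma W_\lambda^{1/2}\|\lesssim\lambda,\qquad
a^\top(I-W_\lambda)a\lesssim\theta/\lambda,\qquad
\|\Sigma^{1/2}W_\lambda a\|^2\lesssim\theta .
\end{align}
Moreover,
\begin{align}\label{eq:G}
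p\|G\|\lesssim\sqrt\kappa,\qquad p\|G_i\|^2\lesssim\theta,\qquad
\sn H\lesssim\sqrt\kappa,\qquad\|W^{-1}\|\lesssim\sqrt s .
\end{align}
\end{lemma}
\begin{proof}
The bound $\|X^*_{[0]}\|\lesssim\sqrt D$ gives $\hS\preceq C\Sigma$. For a reverse
bound, put $\lambda_1=\sqrt\kappa/L$. Let $P$ consist of the right singular
vectors of $A^*$ whose squared singular value exceeds $\lambda_1/p$. Since
$\|A^*\|_F^2=r$, there are at most $s/\lambda_1$ of them. Lemma~\ref{lem:sub}, with
$b_i=\|P_{i\cdot}\|$, gives $\omega\lesssim ps/\lambda_1+L=o(D)$. By
Lemma~\ref{lem:sv}, $\|X_{[0]}^{*\top}w\|\gtrsim\sqrt D\|w\|$ for $w$ in the range
of $P$.

For a unit vector $v$, split $A^{*\top}v=w+w^\perp$ along this range and its
orthogonal complement. Then $p\|w^\perp\|^2\le\lambda_1$, and
\[
\sqrt D\|w\|\lesssim\|X_{[0]}^{*\top}w\|
\le(n'v^\top\hS v)^{1/2}+C\sqrt D\|w^\perp\| .
\]
It follows that
$\Sigma\preceq C(\hS+\lambda_1I)\preceq C\lambda W_\lambda^{-1}$. This is the
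first bound in \eqref{eq:W}. The second follows from
$I-W_\lambda\preceq\hS/\lambda\preceq C\Sigma/\lambda$. For the third, combine
$\|\Sigma^{1/2}a\|^2\le\theta$ with
\[
\|\Sigma^{1/2}(I-W_\lambda)a\|^2\lesssim
a^\top(I-W_\lambda)(\hS+\lambda I)(I-W_\lambda)a\le a^\top\hS a\lesssim\theta .
\]

Now take $\lambda=\sqrt\kappa$. The first two bounds in \eqref{eq:G} restate the
first and third in \eqref{eq:W}. Since $I-W\succeq0$, the second bound in
\eqref{eq:W} gives
$\|H\|_\infty\le\mu/\sqrt d+C\theta/\sqrt\kappa\lesssim\sqrt\kappa/L$. Together
these give $\sn H\lesssim\sqrt\kappa$. Finally,
$\|\Sigma\|^2\le\tr\Sigma^2\le s\theta\le s\kappa$, so
$\|W^{-1}\|\lesssim\sqrt s$.
\end{proof}

From now on we condition on batch $0$, and assume \eqref{eq:W} and \eqref{eq:G}.
An average of about $\eps r$ weighted samples need not be close to its mean in
Euclidean norm. The next lemma shows that its correlations with the atoms are
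nevertheless accurate.

\begin{lemma}\label{lem:avg}
A code $x$ satisfies, w.h.p.,
\begin{align}\label{eq:Gx}
\|Gx\|_\infty\lesssim1,\qquad\sqrt p\,\|Gx\|\lesssim\sqrt{s\theta+L}.
\end{align}
Let $f$ be a fixed function with $|f|\lesssim1$ and $\PP(f(x)\ne0)\lesssim p$. For
$n'$ independent codes $x^k$, put $g=(n'p)^{-1}\sum_kf(x^k)Gx^k$. Then w.h.p.\
$\sn{g-\E g}\lesssim\sqrt\kappa$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sub} gives $\|Hx\|_\infty=o(1)$ and $\|G_{SS}\|\le2$ w.h.p. Then
$Q=\sqrt p\,G_{\cdot S}$ has $\|Q\|^2\le p\|G\|\|G_{SS}\|\le1$ and
$\|Q\|_F^2\lesssim s\theta$. Now (T2) gives \eqref{eq:Gx}. It also gives
$\sqrt p\,|\ip v{Gx}|\lesssim\sqrt L$ w.h.p., for each fixed unit vector $v$.

All these quantities are deterministically $O(n^2)$. We may therefore set $f=0$
wherever \eqref{eq:Gx} fails. W.h.p.\ this leaves $g$ unchanged, and for large $K$
it changes $\E g$ by at most $e^{-L}$ in the norm $\sn\cdot$. Bernstein's
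inequality gives $\|g-\E g\|_\infty\lesssim\sqrt{L/D}\le\sqrt\kappa/L$. The vector
$\zeta=\sqrt p\,f(x)Gx$ satisfies
\[
\|\zeta\|^2\lesssim s\theta+L,\qquad\E\|\zeta\|^2\lesssim p(s\theta+L),\qquad
\sup_{\|v\|=1}\E\ip v\zeta^2\lesssim pL .
\]
By (T3), w.h.p.,
\[
\sqrt p\,\|g-\E g\|\lesssim
\frac{\sqrt{D(s\theta+L)}+L\sqrt D+L\sqrt{s\theta+L}}{D}
\lesssim\sqrt\theta+\frac L{\sqrt D}\lesssim\sqrt{\frac\kappa L}.\qedhere
\]
\end{proof}

\subsection{Concentration Theorems}\label{app:conc}
Besides the scalar Bernstein and Chernoff inequalities, we use the following
results.
\begin{enumerate}[({T}1)]
\item \emph{Matrix Chernoff inequality} \cite{Tr12}. If the $Z_k$ are independent
positive semidefinite matrices of order at most $n$ with $\|Z_k\|\le b$, then
w.h.p.\ $\|\sum_kZ_k\|\lesssim\|\sum_k\E Z_k\|+bL$.
\item \emph{Convex concentration} \cite[Theorem 6.10]{BLM}. If $\zeta$ has
independent centered coordinates bounded by $b$, and $Q$ is fixed, then w.h.p.\
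$\|Q\zeta\|\lesssim b(\|Q\|_F+\sqrt L\|Q\|)$.
\item \emph{Bousquet's inequality} \cite[Theorem 12.5]{BLM}. If
$\zeta_1,\ldots,\zeta_{n'}$ are independent copies of a vector with
$\|\zeta\|\le b$, then w.h.p.
\[
\Big\|\sum_k(\zeta_k-\E\zeta)\Big\|\lesssim\sqrt{n'\E\|\zeta\|^2}
+\sqrt{n'L\sup\nolimits_{\|v\|=1}\E\ip v\zeta^2}+bL .
\]
\item \emph{Sharp matrix concentration} \cite[Section 2.3.2]{BvH}. Let
$Z=Z_0+\sum_e\xi_eQ_e$, where $Z_0$ and the $Q_e$ are fixed symmetric matrices of
order $h\ge2$. Let the $\xi_e$ be independent, centered, of variance one, and
bounded by $b$. Suppose that $\sum_e\ip\Phi{Q_e}^2\le2\|\Phi\|_F^2$ for all $\Phi$,
and put $\sigma^2=\|\sum_eQ_e^2\|$. Let
$Z_{\rm free}=Z_0\otimes1+\sum_eQ_e\otimes s_e$, where $(s_e)$ is a free standard
semicircular family. For $u\ge1$, with probability at least $1-2he^{-u}$, every
eigenvalue of $Z$ lies within
\[
C_b\big(\sigma^{1/2}(\log h)^{3/4}+\sigma^{2/3}u^{2/3}+u\big)
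\]
of the spectrum of $Z_{\rm free}$. If $Z_0=0$, then $\|Z_{\rm free}\|\le2\sigma$.
(In the notation of \cite{BvH}, the hypotheses give $\sigma_*\le v\le\sqrt2$ and
$R\le\sqrt2\,b$.)
\end{enumerate}

\section{Analysis of the Sparse Estimator}\label{app:est}
\subsection{The First Round}
\begin{lemma}\label{lem:first}
W.h.p., for each $i$ we can write $\tA^\top B'_i=w_ie_i+w'+w''$, where
\[
w_i\gtrsim1,\qquad\|w'\|_1\le w_im^2/(15M^2),\qquad\sn{w''}=o(1).
\]
\end{lemma}
\begin{proof}
Fix $i$. Let $b=A^{*\top}W'A^{(0)}_i=b^U+b^V$, where the two parts come from $U_i$
and $V_i$. Row $i$ of $F'$ consists of the values $\phi(z)$ with $z=\ip bx$, as $x$
runs over the codes of batch $1$.

\emph{Step 1: The structure of $b$.} By \eqref{eq:W} with $\lambda=\sqrt\kappa/L$,
\[
|b^U_j-\ip{U_i}{A_j^*}|\le2\|(I-W')A^*_j\|\lesssim\kappa^{1/4},\qquad
p\|b^U\|^2\lesssim\sqrt\kappa/L .
\]
Let $J$ index the $\min(r,\lfloor L^2/\kappa\rfloor)$ entries of $b^U$ of largest
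magnitude. By (A2) and Gershgorin's theorem, the atoms in $J$ form a matrix of
squared norm at most $2$. So $\|b^U_J\|^2\le8$, and the entries of $b^U$ outside
$J$ are $O(\sqrt\kappa/L)$.

For $b^V$, note that $\sqrt p\,A^{*\top}W'$ has Frobenius norm at most $\sqrt s$
and operator norm at most $1/\sqrt L$. By (T2), w.h.p.\
$\|b^V\|_\infty\lesssim R_0\sqrt L$ and $\sqrt p\|b^V\|\lesssim R_0\sqrt s$. Hence
$\sn{b^V}\lesssim\kappa$. Condition on such a $V$, and put $b'=b^U_J$ and
$b''=b-b'$. The margin in (B1) is reduced by $o(1)$, so
\begin{align}\label{eq:b}
\|b'\|\le3,\quad\sn{b''}=o(1),\quad p\|b\|^2=o(1/L),\quad
\tfrac\eps2\le b_i\le3,\quad|b_j|\le(1-\tfrac\eps6)b_i\ \ (j\ne i).
\end{align}

\emph{Step 2: Large scores are rare.} Put $z_j=z-b_jx_j$. Given $j\in S$, the
variable $z_j$ is independent of $x_j$, and its second moment is at most
$p\|b\|^2$. The same holds with $b'$ in place of $b$. Apply Chebyshev's inequality
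to the contribution of $b'$, and Lemma~\ref{lem:sub} to that of $b''$.
Conditioning on $j\in S$ multiplies the failure probability of the latter by at
most $e^L$. We obtain
\begin{align}\label{eq:rare}
\PP(|z|>\tau)\lesssim p,\qquad\PP(|z_j|>\tau/2\mid j\in S)\lesssim p .
\end{align}
Lemma~\ref{lem:avg} thus gives $\sn{\tA^\top B'_i-Gw}=o(1)$, where
\[
w_j=p^{-1}\E[x_j\phi(z)]=\E[x_j\phi(b_jx_j+z_j)\mid j\in S].
\]

\emph{Step 3: The mean.} Let $\mathcal H=\{j:|b_j|>\tau/(2M)\}$. By \eqref{eq:b},
$i\in\mathcal H$. Also $|b'_j|>\tau/(4M)$ on $\mathcal H$, so
$|\mathcal H|\le(12M/\tau)^2$. Put $\psi(t)=\E[\xi\phi(t\xi)]$. Since $\phi$ is
Lipschitz, $|w_j-\psi(b_j)|\lesssim\sqrt p\|b\|=o(1)$. We have
$2\tau\le b_i|\xi|\le3M$, and
$(|b_j\xi|-\tau)_+\le(1-\eps/6)(b_i|\xi|-\tau)$ for $j\ne i$. Therefore
\[
\psi(b_i)\ge m\tau^q,\qquad|\psi(b_j)|\le(1-\eps/6)^q\,\psi(b_i)\quad(j\ne i).
\]
By the choice of $q$, the number $w_i$ and the vector
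$w'=w_{\mathcal H\setminus\{i\}}$ satisfy the stated bounds.

Now let $j\notin\mathcal H$. We have $\E[x_j\phi(z_j)\mid j\in S]=0$. The
difference $\phi(b_jx_j+z_j)-\phi(z_j)$ is $O(|b_j|)$, and it vanishes when
$|z_j|\le\tau/2$. So \eqref{eq:rare} gives $|w_j|\lesssim p|b_j|$, and hence
$\|w_{\mathcal H^c}\|\le\sqrt{p/L}$. By \eqref{eq:G},
\[
\sn{Gw_{\mathcal H^c}}\le
\max\big\{L\max_j\|G_j\|,\ \sqrt{pL}\,\|G\|\big\}\sqrt{p/L}\lesssim\sqrt\kappa,
\qquad
\sn{Hw_{\mathcal H}}\le\|w_{\mathcal H}\|_1\sn H\lesssim\sqrt\kappa .
\]
Since $Gw=w_{\mathcal H}+Hw_{\mathcal H}+Gw_{\mathcal H^c}$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}
\emph{Step 1: Exact signs on batch $2$.} This batch is independent of $B'$. By
Lemmas~\ref{lem:first} and~\ref{lem:sub}, w.h.p.\ all its codes satisfy
\[
|\ip{B'_i}{\tA x}-w_ix_i|\le M\|w'\|_1+o(1)\le w_im^2/(10M)\qquad\forall i.
\]
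By \eqref{eq:thr}, $F''=\csgn X^*_{[2]}$.

We next show that $\|F''\|\lesssim\sqrt D$. Condition on the supports, and let
$\Xi$ be their $0/1$ matrix. Let $\beta=\E\sgn\xi$, let $\hat\beta_i$ be the
average sign of the nonzero entries in row $i$, and put $v_i=\hat\beta_i-\beta$.
Then
\[
F''=(\sgn X^*_{[2]}-\beta\,\Xi)-\operatorname{diag}(v)\,\Xi .
\]
Each sign of $\xi$ has probability at least $m/(m+M)$. After a constant rescaling,
Lemma~\ref{lem:sv} therefore bounds the norm of the first matrix by $C\sqrt D$. For
the second, Cauchy--Schwarz gives
$\|\operatorname{diag}(v)\Xi\|^2\le2D\max_k\|v_{S_k}\|^2$. The vector $v_{S_k}$ is
the image of the centered signs under a map with squared Frobenius norm $O(s/D)$
and squared operator norm $O(1/D)$. So (T2) gives
$\|v_{S_k}\|^2\lesssim(s+L)/D\lesssim1$.

\emph{Step 2: The resulting decoder.} We have $B^{(0)}=\tA Z$, where
$Z=X^*_{[2]}F''^\top/(n'p)$ and $\|Z\|\lesssim1$. Thus
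$\|B^{(0)}\|_F\lesssim\sqrt r$. Put $\Gamma=Z^\top G-\bar mI$, so that
$B^{(0)\top}\tA x=\bar mx+\Gamma x$.

Apply Lemma~\ref{lem:avg} to $f=\sgn x_i$ and to $f=\mathbb I(x_i\ne0)$. The
corresponding means $\E g$ are $\bar mG_i$ and $0$. Since $|\hat\beta_i|\le1$, we
get $\sn{GZ_i-\bar mG_i}\lesssim\sqrt\kappa$, and hence
$\sn{\Gamma_{i\cdot}}\lesssim\sqrt\kappa$. By \eqref{eq:G} we also have
$p\|\Gamma_j\|^2\lesssim\theta$ and $p\|\Gamma\|\lesssim\sqrt\kappa$. Thus
$\sn\Gamma\lesssim\sqrt\kappa$.

\emph{Step 3: The last batch.} This batch is independent of $\Gamma$. By
Lemma~\ref{lem:sub}, $\|\Gamma x^{k*}\|_\infty=o(1)$ for all its codes, so
\eqref{eq:thr} gives $\supp X^{(0)}=\Omega$. The columns of $X^{(0)}-\bar mX^*$ are
then $\zeta_k=\Gamma_{S_kS_k}x^{k*}$. Lemma~\ref{lem:sub} gives
$\|\Gamma_{S_kS_k}\|^2\lesssim\kappa$ and
$\|\Gamma_{S_kS_k}\|_F^2\lesssim\kappa s/L$.

Condition on the supports. The $\zeta_k$ are then independent, and by (T2),
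$\|\zeta_k\|^2\lesssim\kappa(s/L+L)$ w.h.p. Each index lies in at most $2D$
supports, so
\[
\sum_k\E\zeta_k\zeta_k^\top=\sum_k\Gamma_{S_kS_k}\Gamma_{S_kS_k}^\top
\preceq C\kappa D\,I .
\]
Set $\zeta_k$ to zero if it violates the norm bound, and apply (T1). W.h.p.,
\[
\|X^{(0)}-\bar mX^*\|^2\lesssim\kappa D+\kappa(s+L^2)\lesssim\kappa D,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:cold}}
Assumption (B1) was used only in Lemma~\ref{lem:first}. All later steps of the
algorithm commute with signed permutations of the columns of $B'$. It therefore
suffices to prove the conclusion of that lemma up to a signed permutation.

The hypothesis gives $sp\le\kappa^2/L^6$, $s\theta\le1$, $3\le\ell\le L$ and
$(sp)^{\ell-1}\le p$. In this proof, $\Omega_i$ is the set of samples of batch $1$
that use atom $i$. By (T1), and by two applications of (T2), w.h.p.\ for all
$k\ne l$ and $i\ne j$,
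\begin{align}\label{eq:graph}
|S_k\cap S_l|\lesssim L,\qquad|\Omega_i\cap\Omega_j|\lesssim pD+L,\qquad
|\ip{y^k}{y^l}-\ip{x^{k*}}{x^{l*}}|\lesssim\frac{Ls\mu}{\sqrt d}\le\kappa .
\end{align}

Fix a tuple $\mathbf k$ and condition on its supports, assuming the first bound in
\eqref{eq:graph} for them. Their union $\mathcal U$ has at most $\ell s$ elements.
The set $\mathcal Q$ of atoms lying in two or more of them has $O(\ell^2L)$
elements. Call another sample \emph{ambiguous} if its support meets every $S_{k_a}$
and contains at least two atoms of $\mathcal U$. Such a support either contains
$\ell$ distinct atoms, one from each $S_{k_a}$, or contains an atom of $\mathcal Q$
and a second atom of $\mathcal U$. The probability of this is at most
\[
(sp)^\ell+|\mathcal Q||\mathcal U|p^2\lesssim L^4sp^2\le\kappa^2p/L^2 .
\]
By Chernoff's inequality, there are more than $\kappa D/L$ ambiguous samples with
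probability at most $2^{-\kappa D/L}\le2^{-L^3}$. This allows a union bound over
the at most $e^{L^2}$ tuples.

Let $k$ be outside the tuple and not ambiguous. If $S_k$ misses some $S_{k_a}$,
then $f_{\mathbf k}(k)=0$ by \eqref{eq:graph}. Otherwise
$S_k\cap\mathcal U=\{i\}$ for an atom $i$ common to the whole tuple, and
$f_{\mathbf k}(k)=\sgn(x_i^{k_1*})\sgn(x_i^{k*})$. So, apart from at most
$2\kappa D/L$ positions, the support of $f_{\mathbf k}$ is the union of the
$\Omega_i$ over the common atoms $i$. We have $|\Omega_i|=(1+o(1))n'p$ and
$|\Omega_i\cap\Omega_j|=o(D)$. Hence a row is kept exactly when its tuple has one
common atom.

Every atom $i$ arises in this way. Take distinct $k_1,k_2\in\Omega_i$. By
\eqref{eq:graph}, only $O(L(pD+L))=o(D)$ members of $\Omega_i$ use another atom of
$S_{k_1}\cap S_{k_2}$. Complete the tuple with members of $\Omega_i$ outside this
set. The maximal family therefore has exactly one row for each atom.

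After a signed permutation, row $i$ of $F'$ differs from row $i$ of
$\sgn X^*_{[1]}$ in at most $2\kappa D/L$ positions. By \eqref{eq:Gx}, every code in
the batch has $\sn{Gx}\lesssim L$. These positions thus change $\tA^\top B'_i$ by
$O(\kappa)$ in the norm $\sn\cdot$. Lemma~\ref{lem:avg} with $f=\sgn x_i$, together
with \eqref{eq:G}, now gives $\sn{\tA^\top B_i'-\bar me_i}=o(1)$. This is the
conclusion of Lemma~\ref{lem:first}, with $w_i=\bar m$ and $w'=0$. \qed

\section{Lower Bounds: Proof of Proposition~\ref{prop:lower}}
(i) Fix the code matrix $X$ and any randomness of the estimator. The map
$A\mapsto AX$ is real analytic on a connected manifold of dimension $(d-1)r>dn$.
On an open set of full measure, its rank is constant and smaller than this
dimension. By the constant rank theorem, the map is there locally a coordinate
projection with fibers of positive dimension. The set of dictionaries on which the
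estimator is correct is measurable, and it meets each fiber at most once. By
Fubini's theorem it has measure zero.

(ii) Let $s$ be the power of four in $[4d/\mu^2,16d/\mu^2)$. Kerdock codes give
$r=s^2/2$ unit vectors in $\R^s\subseteq\R^d$ with coherence
$1/\sqrt s\le\mu/(2\sqrt d)$ \cite{CCKS}. After a small perturbation within
$\R^s$, any $s$ of them form a basis, and the coherence is still below
$\mu/\sqrt d$. A sample is then a finite mixture of invertible linear images of a
vector with a density. Its law depends continuously, in total variation, on the
dictionary in $\R^s$. For each $n$, there are thus two distinct and arbitrarily
close dictionaries whose $n$-sample laws are within $1/3$ in total variation. The
success probabilities of any estimator on these two add up to at most $4/3$. \qed

\begin{remark}[The entrywise radius in \cite{CB}]\label{rem:CB}
Theorem 3 of \cite{CB} asserts that an entrywise error of at most $R\le C_b/(2s)$,
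where $C_b=1/(2000M^2)$, becomes at most $7R/8$ after one iteration. Its code
estimate minimizes $\|x\|_1+\lambda t+\nu u$, with $\nu\le3$, subject to
\[
d^{-1}\|A^\top(y-Ax)\|_\infty\le\gamma t+R^2u,\qquad\|x\|\le t,\qquad
\|x\|_\infty\le u .
\]
Take $A=A^*+Re_1e_1^\top$, so that $\|A^\top Ax\|_\infty\le2\|x\|_1$. If $(x,t,u)$
is feasible, then so is $(0,t,u+2\|x\|_1/(dR^2))$. When $dR^2>6$ and $x\ne0$, the
second point has a smaller objective value. All estimated codes are then zero, the
dictionary does not move, and the error remains $R$.

For a concrete case, take $s=2$, uniform $\pm1$ coefficients, $M^2=1.024$ and
$R=2^{-13}$. Let $A^*$ be a normalized Hadamard matrix of order $2^{24}$, padded
with zero rows to $d=2^{30}$. This satisfies (A1)--(A4), (B1) and (C1)--(C5) of
\cite{CB}, and $dR^2=16$. The difficulty comes from the sensitivity condition (D3)
of that paper, which carries a factor $1/d$ although the atoms have unit norm.
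\end{remark}
\end{document}
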